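# Sparse Approximate Solutions to Semidefinite Programs beyond the 1/k Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $k$ steps, Hazan's algorithm for maximizing a smooth concave function over the trace-one semidefinite matrices holds a solution of rank $k$ and error $O(C_f/k)$. We give a randomized algorithm that takes $\tilde O(k)$ steps of comparable cost and replaces the curvature constant $C_f$ by a mean curvature along random directions of rank up to $k$. The bound applies to smoothness in any norm. For the Schatten $p$-norm with $p\ge2$, the error at rank $k$ becomes $O(k^{-2+2/p})$, which is $O(1/k^2)$ for the spectral norm. These rates are optimal among all matrices of rank $k$. As an application we obtain the rate $1/k^2$ for trace-norm constrained matrix regression.

## 1 Introduction

We study the maximization of a concave function $f$ over $\mathcal P=\{X\succeq0,\ \mathrm{Tr}\,X=1\}$ when the solution should have low rank. The main theorem of Hazan [Haz08] states that $k$ Frank–Wolfe steps give rank at most $k$ and error at most $8C_f/k$. Each step uses one gradient and one approximate eigenvector.

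Later work improved this in several ways. Jaggi [Jag11] obtained the bound $4C_f/(k+2)$, with $\tilde O(\varepsilon^{-3/2})$ matrix-vector products for error $\varepsilon$. Conditional gradient sliding [LZ16] needs only $O(\varepsilon^{-1/2})$ gradients, but still $O(1/\varepsilon)$ eigenvectors. Faster rates are known under strong convexity, quadratic growth or sharpness [Gar16, AHHL17, Gar26, Pok26]. When only smoothness is assumed, the best guarantee we know of for $k$ such steps has order $1/k$, whatever the norm. Over general convex sets this order is optimal for methods based on linear optimization [Lan13].

We show that over $\mathcal P$ the rate depends on the norm. To a norm in which $f$ is smooth we attach mean curvatures $\kappa_1,\kappa_2,\dots$, where $\kappa_j$ measures curvature per dimension along random directions of rank about $j$. The classical bound is $O(\kappa_1/k)$. Theorem 1 gives rank $k$ and error
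$$O\Big(\frac1k\min_{j\le k}\kappa_j\Big)$$
with $\tilde O(k)$ gradients and $\tilde O(k)$ products of a matrix exponential with a vector. Up to logarithms, such a product costs as much as one Lanczos eigenvector computation. With the smoothness constant and the size of the gradient held fixed, we get the following.

| | error at rank $k$ | matrix-vector products for error $\varepsilon$ |
|---|---|---|
| previous bound, any Schatten norm | $k^{-1}$ | $\tilde O(\varepsilon^{-3/2})$ |
| this paper, Schatten $p$-norm, $p\geq 2$ | $k^{-2+2/p}$ | $\tilde O(\varepsilon^{-1/2-p/(2p-2)})$ |
| this paper, spectral norm | $k^{-2}$ | $\tilde O(\varepsilon^{-1})$ |

Spectral-norm smoothness is common. It holds for every average of smooth losses of predictions $Wa_i$ with bounded $a_i$, as in multi-task and multiclass learning (Section 5).

The algorithm runs an accelerated method on implicit full-rank Gibbs states, and evaluates gradients only at low-rank proxies. A fresh proxy of accuracy $1/k$ costs $k$ products, so recomputing it at each step would cost $k^2$ in total. We instead update it along a binary tree of time intervals. This requires the states to move little on *every* time scale, whereas the usual analysis of acceleration controls only consecutive states. Our main device is to average each iterate with earlier iterates at all dyadic lags. This keeps the accelerated rate and gives the required control (Lemma 4).

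Several ingredients are borrowed. The primal-dual view of acceleration follows [LZ18], and the use of convexity inequalities at many lags is in the spirit of Zames–Falb multipliers [ZF68]. Sketched matrix exponentials appear in [AK07, BBN13, CDST19]. Deflating before sampling is the idea of Hutch++ [MMMW21], and trees of differences are used for dynamic trace estimation in [WZZ22]. We also use randomized telescoping [RG15], recursive regularization [All18] and a greedy outer loop [Zha03].

The improvement has a price. The algorithm is randomized, its step count carries logarithmic factors, and it needs $f$ to be concave and smooth on all symmetric matrices of trace one.

### 1.1 How sparse can a solution be?

The function $-\|X\|_F^2$ shows that no bound in terms of $C_f$ alone can beat the order $1/k$ [Cla10, Jag11]. A finer parameter is therefore necessary. Lemma 2 shows that a matrix of rank $k$ and error $O(\kappa_j/k)$ always exists, and Theorem 3 shows that this is tight for every Schatten norm with $p\ge2$. One could find such a matrix by rounding a Frank–Wolfe solution, but for error $1/k^2$ the known guarantee asks for order $k^2$ steps. The content of Theorem 1 is that $\tilde O(k)$ steps suffice.

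## 2 Preliminaries

Matrices are real and $n\ge2$. The Hermitian case reduces to this one: with $\Psi=[I,\ iI]$, the map $X\mapsto\Psi X\Psi^*$ takes the real set $\mathcal P$ of order $2n$ onto the complex one of order $n$ without increasing rank.

We write $A\bullet B=\mathrm{Tr}(A^\top B)$ and $\mathrm{sym}\,A=(A+A^\top)/2$. The Schatten norms are $\|\cdot\|_p$, so $p=1,2,\infty$ give the trace, Frobenius and spectral norms. For a random variable, $\mathbb E_q\,\xi=(\mathbb E|\xi|^q)^{1/q}$. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

**Smoothness.** Let $\mathcal H$ be the set of symmetric $n\times n$ matrices of trace one, and let $N$ be a seminorm on symmetric matrices. For a differentiable convex $\varphi:\mathcal H\to\mathbb R$ put
$$D(X,X')=\varphi(X)-\varphi(X')-\nabla\varphi(X')\bullet(X-X').$$
We call $\varphi$, and also the concave function $-\varphi$, *$N$-smooth* if $D(X,X')\le\frac12N(X-X')^2$ on $\mathcal H$. In that case, for $\mathrm{Tr}\,\Delta=0$,
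$$(\nabla\varphi(X')-\nabla\varphi(X))\bullet\Delta\le D(X,X')+\tfrac12N(\Delta)^2. \tag{1}$$
To see this, bound $\varphi(X+\Delta)$ from below by convexity at $X'$ and from above by smoothness at $X$.

**Gibbs states.** Let $\Phi(S)=\ln\mathrm{Tr}\,e^S$, $\rho(S)=e^S/\mathrm{Tr}\,e^S$ and $\mathrm{KL}(X\|X')=X\bullet(\ln X-\ln X')$. Direct substitution gives
$$\mathrm{KL}(\rho(S)\|\rho(S'))=\Phi(S')-\Phi(S)-\rho(S)\bullet(S'-S). \tag{2}$$
In particular, the two divergences between $\rho(S)$ and $\rho(S')$ sum to $(\rho(S)-\rho(S'))\bullet(S-S')$.

For $X,X'\in\mathcal P$, and for symmetric $B,B'$ with $\|B\|_2=\|B'\|_2=1$, we have
$$\mathrm{KL}(X\|X')\ge\|X^{1/2}-X'^{1/2}\|_2^2,\qquad \|B^2-B'^2\|_1\le2\|B-B'\|_2. \tag{3}$$
The first is the classical Hellinger bound for the distributions $\lambda_a\langle v_a,v'_b\rangle^2$ and $\lambda'_b\langle v_a,v'_b\rangle^2$ built from the two eigendecompositions. The second follows from $B^2-B'^2=\mathrm{sym}((B-B')(B+B'))$.

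A *Gaussian matrix* has independent standard normal entries. We use three standard facts.

**Fact 1.** *Let $G$ be an $n\times m$ Gaussian matrix and $A$ a fixed $n\times n$ matrix.*

(a) *Every seminorm $F$ satisfies $\mathbb E_8F(G)\lesssim\mathbb E_2F(G)$* [LT91, Cor. 3.2].

(b) *$\mathbb E_8\|AG\|_\infty\lesssim\|A\|_2+\sqrt m\|A\|_\infty$* [HMT11, Props. 10.1 and 10.3].

(c) *Let $m\ge80$ be even and let $\Pi$ project onto a subspace containing the range of $AG$. Then $\mathbb E_{16}\|(I-\Pi)A\|_\infty\lesssim\|A\|_2/\sqrt m$.*

Part (c) is trivial for $m\ge n$. Otherwise apply [HMT11, Thm. 10.8] with target rank and oversampling both $m/2$. For $t,u\ge1$ it gives $\|(I-\Pi)A\|_\infty\lesssim tu\|A\|_2/\sqrt m$, except with probability $O(t^{-m/2}+e^{-u^2/2})$. Take $t=u$ and integrate.

## 3 A faster sparse SDP solver

Fix integers $1\le j\le k\le n$, and put $J=\lfloor\log_2j\rfloor+1$ and $T=2^J\in(j,2j]$. The algorithm uses one number $L_j$ describing $f$, defined below. It does not need to know the seminorm.

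---
**Algorithm 1** Main loop

1. Let $X_0=e_1e_1^\top$ and $M=\lceil(k/j)J^2\ln n\rceil$.
2. For $i=1,\dots,M$:
   - let $\gamma_i=2/(i+1)$ and $\varphi_i(Z)=-f((1-\gamma_i)X_{i-1}+\gamma_iZ)$;
   - set $X_i=(1-\gamma_i)X_{i-1}+\gamma_i\,\mathrm{Block}(\varphi_i,\gamma_i^2L_j)$.
3. Return $\mathrm{Round}(X_M)$.

---
**Algorithm 2** $\mathrm{Block}(\varphi,L)$

1. Let $R_0=0$ and $\mu_i=2^ic_0LJ^2/T^2$, where $c_0\ge6$ is a large absolute constant.
2. For each stage $i=0,\dots,2J$:
   - set $x=e_1e_1^\top$ and $S=R_i-\nabla\varphi(x)/\mu_i$;
   - repeat $22J$ times: $(x,S)\leftarrow\mathrm{Epoch}(x,S;R_i,\mu_i)$;
   - set $R_{i+1}=(R_i+S)/2$.
3. Let $B=\mathrm{Root}(R_{2J}-\nabla\varphi(x)/\mu_{2J})$ and return $\mathrm{Sketch}(B,T)$.

---

For $1\le t\le T$ and $0\le l\le J$, let $t_l$ be the largest multiple of $2^l$ that is smaller than $t$. Let $b(t)$ be the largest power of two dividing $t$, and put $t^-=t-b(t)$. Define weights
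$$\alpha=\frac1{4T},\qquad w_l=\frac{2^{-l}}{2J}\quad(1\le l\le J),\qquad w_0=1-\alpha-\sum_{l\ge1}w_l\ge\frac14 .$$

---
**Algorithm 3** $\mathrm{Epoch}(x_0,S_0;R,\mu)$

1. Let $B_0=\mathrm{Root}(S_0)$ and $u_0=\mathrm{Sketch}(B_0,T)$.
2. For $t=1,\dots,T$:
   - $q_t=\sum_{l=0}^Jw_lx_{t_l}+\alpha u_{t-1}$ and $y_t=\nabla\varphi(q_t)$;
   - $S_t=\sum_{l=0}^Jw_lS_{t_l}+\alpha(R-y_t/\mu)$ and $B_t=\mathrm{Root}(S_t)$;
   - $u_t=u_{t^-}+\mathrm{Diff}(B_t,B_{t^-},b(t))$ if $t<T$, and $u_T=\mathrm{Sketch}(B_T,T)$;
   - $x_t=q_t+\alpha(u_t-u_{t-1})$.
3. Return $(x_T,S_T)$.

---

The four subroutines use fresh randomness in each call.

**Root$(S)$** represents a symmetric matrix $B$ with $\|B\|_2=1$ and $\|B-\rho(S)^{1/2}\|_2\le\eta$. We only need to multiply vectors by some fixed positive multiple of $B$. In Theorem 1 this multiple is $e^{S/2}$ and $\eta=0$. For use in Section 3.1, the proofs allow any $\eta$ with
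$$\eta\le1/T,\qquad \eta^2\max_{X\in\mathcal P}\|\nabla\varphi(X)\|_\infty\le\mu_0. \tag{4}$$

**Sketch$(B,B',r)$** draws two $n\times m$ Gaussian matrices $G_0,G$, where $m=80r$. Let $Q$ be an orthonormal basis for the columns of $[BG_0,\ B'G_0]$, and put $\Pi=QQ^\top$ and $\Omega=[Q,\ (I-\Pi)G/\sqrt m]$. The output is the pair
$$Z=\frac{B\Omega\Omega^\top B}{\|B\Omega\|_2^2},\qquad Z'=\frac{B'\Omega\Omega^\top B'}{\|B'\Omega\|_2^2}.$$
Both lie in $\mathcal P$, have rank $O(r)$, cost $O(r)$ products, and are unchanged when $B$ or $B'$ is rescaled. We write $\mathrm{Sketch}(B,r)$ for $Z$ when $B'=B$.

**Diff$(B,B',b)$** estimates $B^2-B'^2$. Let $K_r=Z-Z'$ come from independent calls $\mathrm{Sketch}(B,B',r)$, and let $\chi_i$ be independent Bernoulli variables of mean $3^{-i}$. The output is
$$K=K_b+\sum_{i=1}^{\log_2(T/b)}3^i\chi_i\,(K_{2^ib}-K_{2^{i-1}b}).$$
Terms with $\chi_i=0$ are not computed, so the expected number of products is $O(b)$. Since $\mathrm{Tr}\,K=0$, all of $u_t,q_t,x_t$ lie in $\mathcal H$.

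**Round$(X)$** lets $r=\lceil j/2\rceil$ and writes $X=X_{\rm top}+AA^\top$. Here $X_{\rm top}$ consists of the $r-1$ largest eigenpairs, and the columns of $A$ are the vectors $\sqrt{\lambda_a}v_a$ for the remaining ones. It returns the average of $\lfloor k/j\rfloor$ independent copies of $X_{\rm top}+A\Xi\Xi^\top A^\top/r$, where $\Xi$ has $r$ columns of independent random signs.

The parameter that replaces $C_f$ is the following.

**Definition 1.** For a seminorm $N$ let
$$L_j=\max_{1\le r\le j}\ \sup_{U,V}\ \frac1r\,\mathbb E\,N\big(\mathrm{sym}(U\Gamma V^\top)\big)^2,$$
where $\Gamma$ is an $r\times r$ Gaussian matrix and $U,V\in\mathbb R^{n\times r}$ have spectral norm at most one. The *mean curvature of order $j$* is $\kappa_j=L_j/j$.

**Theorem 1.** *Let $f$ be concave and $N$-smooth on $\mathcal H$, and let $1\le j\le k\le n$. Algorithm 1 returns $X\in\mathcal P$ of rank at most $k$ with*
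$$\mathbb Ef(X)\ge\max_{\mathcal P}f-\frac{c\,\kappa_j}{k},$$
*where $c$ is an absolute constant. It evaluates $O(kJ^4\log n)$ gradients and computes $O(kJ^5\log n)$ products $e^{S/2}v$ in expectation. Each $S$ is a linear combination of gradients of $f$.*

REMARK: Any positive upper bound may be used in place of $L_j$. The case $j=1$ gives the classical rate. Indeed $\kappa_1=\max\{N(\Delta)^2:\|\Delta\|_1\le1\}$, and $C_f\le2\kappa_1$ is the usual estimate of the curvature constant. For a quadratic $f$, the choice $N(\Delta)^2=-\nabla^2f[\Delta',\Delta']$ with $\Delta'=\Delta-\mathrm{Tr}(\Delta)e_1e_1^\top$ also gives $\kappa_1\le2C_f$.

We will use two consequences of Definition 1:
$$N(\Delta)\le\sqrt{L_j}\,\|\Delta\|_1,\qquad L_{aj}\le a^4L_j\quad(a\in\mathbb N). \tag{5}$$
For the first, take $r=1$ and $U=V$, and expand $\Delta$ in its eigenbasis. For the second, let $j<r\le aj$, pad $U,V$ with zero columns, and split $\Gamma$ into $a^2$ blocks of order $j$. Each block contributes at most $\sqrt{jL_j}$ to $\mathbb E_2N$.

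**Lemma 1.** *Let $G$ be an $n\times m$ Gaussian matrix, let $W=A(GG^\top/m-I)A'^\top$ for fixed $A,A'$, and put $\beta(A)=\|A\|_2+\sqrt m\|A\|_\infty$. Then*
$$\mathbb E_8N(\mathrm{sym}\,W)\lesssim\frac{\sqrt{L_m}\,\beta(A)\beta(A')}m,\qquad \mathbb E_8\mathrm{Tr}\,W\lesssim\frac{\beta(A)\beta(A')}m .$$

*Proof.* Let $G'$ be an independent copy of $G$. By Jensen's inequality, replacing $I$ by $G'G'^\top/m$ can only increase the moment. The matrix $GG^\top-G'G'^\top$ has the same law as $GG'^\top+G'G^\top$. Also $G$ has the same law as $GO$, where $O$ is an independent uniformly random orthogonal matrix. Hence
$$\mathbb E_8N(\mathrm{sym}\,W)\le\frac2m\,\mathbb E_8N\big(\mathrm{sym}(AG\,O\,(A'G')^\top)\big).$$

Realize $O$ through the polar decomposition $\Gamma=O|\Gamma|$ of an $m\times m$ Gaussian matrix. The two factors are independent and $\mathbb E|\Gamma|=\theta I$ for a scalar $\theta$. Since $\mathbb E\,\mathrm{Tr}|\Gamma|^2=m^2$ and $\mathbb E\,\mathrm{Tr}|\Gamma|^4\le3m^3$, Hölder's inequality gives $\theta\ge\sqrt{m/3}$. For fixed $U,V$, Jensen's inequality and Fact 1(a) now give
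$$\mathbb E_8N(\mathrm{sym}(UOV^\top))\le\theta^{-1}\mathbb E_8N(\mathrm{sym}(U\Gamma V^\top))\lesssim\sqrt{L_m}\,\|U\|_\infty\|V\|_\infty .$$
Take $U=AG$ and $V=A'G'$ and apply Fact 1(b). The second claim is the first one for the seminorm $|\mathrm{Tr}(\cdot)|$, which has $L_m\le1$. ∎

**Lemma 2.** *For $X\in\mathcal P$, the matrix $\mathrm{Round}(X)$ lies in $\mathcal P$, has rank at most $k$, and satisfies $f(X)-\mathbb Ef(\mathrm{Round}(X))\lesssim\kappa_j/k$.*

*Proof.* One copy $Z$ is positive semidefinite, has mean $X$, and has rank at most $2r-1\le j$. Its trace is one because the columns of $A$ are orthogonal.

Realize $\Xi$ as the sign pattern of a Gaussian matrix $G$. Then $\mathbb E[GG^\top/r-I\mid\Xi]=\frac2\pi(\Xi\Xi^\top/r-I)$. Since $\|A\|_2\le1$ and $\|A\|_\infty^2\le1/r$, Jensen's inequality and Lemma 1 give $\mathbb EN(Z-X)^2\lesssim L_j/j^2$.

Let $m=\lfloor k/j\rfloor\ge k/(2j)$. Add the $m$ independent increments $(Z-X)/m$ to $X$ one at a time, applying smoothness to each. The linear terms have mean zero, so the expected loss is $O(L_j/(mj^2))=O(\kappa_j/k)$. ∎

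In Lemmas 3–5, $\varphi$ is convex and $N$-smooth, and $L$ is an upper bound on the number $L_j$ of this seminorm.

**Lemma 3.** *Let $B,B'$ be symmetric with unit Frobenius norm, and put $d=\|B-B'\|_2$ and $\Delta=B^2-B'^2$. For $r\le T$ and fixed $Y\succeq0$, the output of $\mathrm{Sketch}(B,B',r)$ satisfies*
$$\mathbb E_2N(Z-B^2)\lesssim\frac{\sqrt L}r,\qquad \mathbb E_2N(Z-Z'-\Delta)\lesssim\frac{\sqrt L\,d}r,\qquad \mathbb E\,Y\bullet Z\lesssim Y\bullet B^2 .$$
*The output of $\mathrm{Diff}(B,B',b)$ satisfies*
$$N(\mathbb EK-\Delta)\lesssim\frac{\sqrt L\,d}T,\qquad \mathbb E_2N(K-\mathbb EK)\lesssim\frac{\sqrt L\,d}b .$$

*Proof.* Put $H=\Omega\Omega^\top-I=(I-\Pi)(GG^\top/m-I)(I-\Pi)$. If $A$ is a fixed linear combination of $B$ and $B'$, the range of $\Pi$ contains that of $AG_0$. So Fact 1(c) gives $\mathbb E_{16}\,\beta(A(I-\Pi))\lesssim\|A\|_2$. Also $L_m\lesssim L$ by (5). Apply Lemma 1 conditionally on $G_0$, and then Cauchy–Schwarz. For any two such combinations $A,A'$ we get
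$$\mathbb E_8N(\mathrm{sym}(AHA'))+\sqrt L\;\mathbb E_8\mathrm{Tr}(AHA')\lesssim\sqrt L\,\|A\|_2\|A'\|_2/r. \tag{6}$$

Let $E=BHB$, $\tau=1+\mathrm{Tr}\,E=\|B\Omega\|_2^2$ and $F=E-B^2\,\mathrm{Tr}\,E$. Define $E',\tau',F'$ likewise from $B'$. Then $Z-B^2=F/\tau$, and
$$Z-Z'-\Delta=\frac{F-F'}\tau-\frac{F'\,\mathrm{Tr}(E-E')}{\tau\tau'},$$
$$F-F'=(E-E')-B^2\,\mathrm{Tr}(E-E')-\Delta\,\mathrm{Tr}\,E'.$$
We have $E-E'=\mathrm{sym}((B-B')H(B+B'))$. Thus (3), (5) and (6) give
$$\mathbb E_8N(F),\ \mathbb E_8N(F')\lesssim\frac{\sqrt L}r,\qquad \mathbb E_8N(F-F')\lesssim\frac{\sqrt L\,d}r,\qquad \mathbb E_8\mathrm{Tr}(E-E')\lesssim\frac dr .$$

Given $G_0$, the variable $\tau$ is a convex combination of $1$ and of variables $g/m$, where $g$ is chi-squared with $m$ degrees of freedom. We have $\mathbb E(m/g)^8=\prod_{i=1}^8\frac m{m-2i}\le2^8$. By convexity $\mathbb E_8(1/\tau)\le2$, and the same holds for $\tau'$. Hölder's inequality proves the first two claims.

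Similarly, given $G_0$, the variable $\tau\,Y\bullet Z$ is a nonnegative combination of $1$ and of variables $g/m$, with mean $Y\bullet B^2$. So $\mathbb E_2(\tau\,Y\bullet Z)\le2\,Y\bullet B^2$, and Cauchy–Schwarz proves the third claim.

Finally, $\mathbb EK=\mathbb EK_T$ by telescoping, which bounds the bias. The second claim also gives
$$\mathbb E_2N(K-\Delta)\lesssim\frac{\sqrt L\,d}b\sum_{i\ge0}3^{i/2}2^{-i}\lesssim\frac{\sqrt L\,d}b .$$
Together with the bias bound, this proves the last claim. ∎

Now fix $R$ and $\mu$. Let $z^*$ minimize $\varphi+\mu\,\mathrm{KL}(\cdot\|\rho(R))$ over $\mathcal P$, and put $y^*=\nabla\varphi(z^*)$. The optimality condition is $z^*=\rho(S^*)$ with $S^*=R-y^*/\mu$. We measure progress by
$$V(x,S)=D(x,z^*)+\mu\,\mathrm{KL}(z^*\|\rho(S)).$$

**Lemma 4.** *If $\mu\ge\mu_0$, then Algorithm 3 satisfies*
$$\mathbb EV(x_T,S_T)\le\tfrac{15}{16}V(x_0,S_0)+\mu_0/4.$$

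*Proof.* Write $V_t=V(x_t,S_t)$, $z_t=\rho(S_t)$ and $h(t,s)=\|z_t^{1/2}-z_s^{1/2}\|_2$. Let
$$\mathcal M=\sum_{t=1}^T\sum_{l=0}^Jw_l\,h(t,t_l)^2$$
be the movement of the states over all time scales. We show that the method gains a multiple of $\mathcal M$, and that this gain pays for the sketching errors.

*One step.* The function $x\mapsto D(x,z^*)-D(x,q_t)$ is affine, with gradient $y_t-y^*$. Evaluate it at $x_t=\sum_lw_lx_{t_l}+\alpha u_t$, and bound $D(x_t,q_t)$ by smoothness:
$$\begin{aligned}D(x_t,z^*)\le{}&\sum_lw_l\big[D(x_{t_l},z^*)-D(x_{t_l},q_t)\big]-\alpha D(z^*,q_t)\\&+\alpha(y_t-y^*)\bullet(u_t-z^*)+\tfrac{\alpha^2}2N(u_t-u_{t-1})^2.\end{aligned}$$

By (2), the function $S\mapsto\mathrm{KL}(z^*\|\rho(S))-\mathrm{KL}(z_t\|\rho(S))$ is affine with gradient $z_t-z^*$. It is nonpositive at $S^*$. Evaluate it at $S_t=\sum_lw_lS_{t_l}+\alpha S^*-\alpha(y_t-y^*)/\mu$ and use (3):
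$$\mu\,\mathrm{KL}(z^*\|z_t)\le\mu\sum_lw_l\big[\mathrm{KL}(z^*\|z_{t_l})-h(t,t_l)^2\big]-\alpha(y_t-y^*)\bullet(z_t-z^*).$$

Adding the two inequalities gives
$$\begin{aligned}V_t\le{}&\sum_lw_l\big[V_{t_l}-\mu h(t,t_l)^2-D(x_{t_l},q_t)\big]-\alpha D(z^*,q_t)\\&+\alpha(y_t-y^*)\bullet(u_t-z_t)+\tfrac{\alpha^2}2N(u_t-u_{t-1})^2.\end{aligned} \tag{7}$$

*The sketching error.* For $1\le s<T$, let $\zeta_s$ be the output of Diff at time $s$ minus its mean conditional on everything before that call. Put $d_s=\|B_s-B_{s^-}\|_2\le2$. Let
$$A(t)=\{1\le s<T:\ s\le t<s+b(s)\}.$$
For $t<T$ this is the set of nonzero terms of $t,t^-,(t^-)^-,\dots$, and $A(T)$ is empty. Its elements have distinct values of $b(s)$. By Lemma 3, (3) and (4),
$$u_t-z_t=\delta_t+\sum_{s\in A(t)}\zeta_s,\qquad \mathbb EN(\delta_t)^2\lesssim\frac{LJ^2}{T^2},\qquad \mathbb EN(\zeta_s)^2\lesssim\frac{L\,\mathbb Ed_s^2}{b(s)^2}. \tag{8}$$
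Here $\delta_t$ collects the error of one sketch of size $T$, the matrix $B_t^2-z_t$, and at most $J$ biases of Diff. All these matrices have trace zero.

By (1),
$$\alpha(y_t-y^*)\bullet\delta_t\le\alpha D(z^*,q_t)+\tfrac\alpha2N(\delta_t)^2.$$
Next let $s\in A(t)$ with $b(s)=2^l$. Then $l<J$ and $s^-=t_{l+1}$. Applying (1) with $\Delta=\alpha\zeta_s/w_{l+1}$ gives
$$\alpha(y_t-\nabla\varphi(x_{s^-}))\bullet\zeta_s\le w_{l+1}D(x_{t_{l+1}},q_t)+2Jb(s)\alpha^2N(\zeta_s)^2 .$$
The remaining term $\alpha(\nabla\varphi(x_{s^-})-y^*)\bullet\zeta_s$ has mean zero, because $x_{s^-}$ is fixed before $\zeta_s$ is drawn. Each negative $D$ term of (7) has been used at most once. Therefore
$$\mathbb EV_t\le\sum_lw_l\,\mathbb E\big[V_{t_l}-\mu h(t,t_l)^2\big]+\epsilon_t, \tag{9}$$
where
$$\epsilon_t=\mathbb E\Big[\tfrac\alpha2N(\delta_t)^2+2J\alpha^2\sum_{s\in A(t)}b(s)N(\zeta_s)^2+\tfrac{\alpha^2}2N(u_t-u_{t-1})^2\Big].$$

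*The error is bounded by the movement.* Let $1\le s<T$ and $b(s)=2^l$. Every $t\in(s,s+2^l]$ has $t_l=s$ and $t_{l+1}=s^-$. The triangle inequality, averaged over these $t$, gives
$$h(s,s^-)^2\le2^{1-l}\sum_{t=s+1}^{s+2^l}\big[h(t,t_l)^2+h(t,t_{l+1})^2\big].$$
For fixed $l$ these intervals are disjoint, and $2^{-l}\le4Jw_l$ for every $l$. Since $d_s\le h(s,s^-)+2\eta$, we obtain $\sum_sd_s^2\lesssim J\mathcal M+1$.

Each $s$ belongs to exactly $b(s)$ sets $A(t)$. So (8) gives
$$\sum_t\sum_{s\in A(t)}b(s)\,\mathbb EN(\zeta_s)^2\lesssim L(J\,\mathbb E\mathcal M+1),\qquad \sum_{t=0}^T\mathbb EN(u_t-z_t)^2\lesssim LJ^2(\mathbb E\mathcal M+1).$$
Moreover $\sum_tN(z_t-z_{t-1})^2\le16L\mathcal M$, by (3), (5) and $w_0\ge1/4$. Together these bounds give $\sum_t\epsilon_t\lesssim LJ^2T^{-2}(\mathbb E\mathcal M+1)$, with a constant independent of $c_0$. We fix $c_0$ so large that
$$\sum_t\epsilon_t\le\tfrac{\mu_0}4(\mathbb E\mathcal M+1). \tag{10}$$

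*Summing the steps.* Consider a walk that starts at $T$. From $t\ge1$ it moves to $t_l$ with probability $w_l$ and dies with probability $\alpha$. Let $\pi_s$ be the probability that it visits $s$.

The walk dies with probability at most $\alpha T=1/4$. A move of level $l$ can pass over $s$ only if $l\ge1$, and only from fewer than $2^l$ positions. So the walk passes over $s$ with probability at most $\sum_{l\ge1}2^lw_l=1/2$. Hence $1/4\le\pi_s\le1$ for all $s$, and
$$\pi_0=1-\alpha\sum_{t\ge1}\pi_t\le\tfrac{15}{16}.$$

Multiply (9) by $\pi_t$ and sum over $t$. Since $\pi_s=\sum_{(t,l):\,t_l=s}\pi_tw_l$ for $s<T$, the intermediate potentials cancel:
$$\mathbb EV_T\le\pi_0V_0-\tfrac\mu4\,\mathbb E\mathcal M+\sum_t\epsilon_t .$$
The lemma follows from (10). ∎

**Lemma 5.** *Algorithm 2 returns $Z\in\mathcal P$ of rank $O(j)$ with*
$$\mathbb E\varphi(Z)-\min_{\mathcal P}\varphi\lesssim\frac{LJ^2\ln n}{j^2}.$$

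*Proof.* At the start of a stage, $D(x,z^*)\le2L$ by (5). By (2) and (1),
$$\mu\,\mathrm{KL}(z^*\|\rho(S))\le(z^*-\rho(S))\bullet(\nabla\varphi(x)-y^*)\le4L .$$
Since $(15/16)^{22J}\le T^{-2}$, Lemma 4 shows that each stage, conditionally on the earlier ones, ends with
$$\mathbb EV\le6L/T^2+4\mu_0\le5\mu_0. \tag{11}$$

Let $S^{(i)}$ be the last $S$ of stage $i$. Define
$$F_0=\varphi+\mu_0\mathrm{KL}(\cdot\|I/n),\qquad F_{i+1}=F_i+\mu_i\mathrm{KL}(\cdot\|\rho(S^{(i)})).$$
By induction, $F_i$ differs by a constant from $\varphi+\mu_i\mathrm{KL}(\cdot\|\rho(R_i))$, the objective of stage $i$. Evaluating $F_{i+1}$ at the minimizer of $F_i$ and using (11) gives $\mathbb E\min F_{i+1}\le\mathbb E\min F_i+5\mu_0$. With $\varphi^*=\min_{\mathcal P}\varphi$, it follows that
$$\mathbb E\min F_{2J}\le\varphi^*+\mu_0(\ln n+10J).$$

Now let $x,R,\mu,z^*$ refer to the end of the last stage, so that $\mu\ge4L$. Put $z=\rho(R-\nabla\varphi(x)/\mu)$. The optimality condition for $z^*$ gives
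$$F_{2J}(z)-\min F_{2J}=D(z,z^*)+\mu\,\mathrm{KL}(z\|z^*).$$
By (2) and (1),
$$\mu\,\mathrm{KL}(z\|z^*)+\mu\,\mathrm{KL}(z^*\|z)=(z-z^*)\bullet(y^*-\nabla\varphi(x))\le D(x,z^*)+\tfrac12N(z-z^*)^2 .$$
Also $D(z,z^*)\le\frac12N(z-z^*)^2$, and $N(z-z^*)^2\le4L\,\mathrm{KL}(z^*\|z)$ by (3) and (5). Hence $F_{2J}(z)-\min F_{2J}\le D(x,z^*)$. Using $\varphi\le F_{2J}$, (11) and $J\lesssim\ln n$, we conclude that
$$\mathbb E\varphi(z)-\varphi^*\lesssim\mu_0\ln n.$$

It remains to pass from $z$ to its sketch $Z$. Let $X^*$ minimize $\varphi$ over $\mathcal P$, and put $Y=\nabla\varphi(X^*)-\lambda_{\min}(\nabla\varphi(X^*))I\succeq0$. Then $Y\bullet X^*=0$, so
$$\varphi(X)-\varphi^*=D(X,X^*)+Y\bullet X\qquad(X\in\mathcal P).$$
Smoothness and (1) give $D(Z,X^*)\le2D(z,X^*)+N(Z-z)^2$. Conditionally on $z$ and $B$, Lemma 3 and (4) give $\mathbb EN(Z-z)^2\lesssim L/T^2$ and
$$\mathbb E\,Y\bullet Z\lesssim\|Y^{1/2}B\|_2^2\le2\,Y\bullet z+2\eta^2\|Y\|_\infty\lesssim Y\bullet z+\mu_0 .$$
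Thus $\mathbb E\varphi(Z)-\varphi^*\lesssim\mathbb E\varphi(z)-\varphi^*+\mu_0\lesssim\mu_0\ln n$. ∎

*Proof of Theorem 1.* Let $X^*$ maximize $f$ over $\mathcal P$, and put $g_i=f(X^*)-\mathbb Ef(X_i)$. The function $\varphi_i$ is $\gamma_iN$-smooth. By concavity,
$$\varphi_i(X^*)\le-(1-\gamma_i)f(X_{i-1})-\gamma_if(X^*).$$
Lemma 5 therefore gives
$$g_i\le(1-\gamma_i)g_{i-1}+\gamma_i^2\Lambda,\qquad \Lambda=O(L_jJ^2\ln n/j^2).$$
Multiplying by $i(i+1)$ and summing yields $g_M\le4\Lambda/(M+1)\lesssim\kappa_j/k$. Lemma 2 then gives the stated rank and error.

Each of the $M$ calls to Block runs $O(J^2)$ epochs. An epoch uses $T$ gradients and, in expectation, $O(T+\sum_{t<T}b(t))=O(TJ)$ products. Since $MT=O(kJ^2\log n)$, the stated counts follow. ∎

### 3.1 Using approximate matrix exponentials

We now implement Root with ordinary matrix-vector products.

**Lemma 6.** *Given $\sigma\ge\max\{1,\|S\|_\infty\}$, one can implement $\mathrm{Root}(S)$ with failure probability $\delta$. The setup, and each later product, take $O(\sqrt\sigma\log(n/(\eta\delta)))$ multiplications by $S$.*

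*Proof.* After $q$ steps, the Lanczos method with a random start estimates the top eigenvalue of a positive semidefinite matrix from below to relative error $\epsilon$, except with probability $1.648\sqrt n\,e^{-\sqrt\epsilon(2q-1)}$ [KW92, Thm. 4.2]. Applied to $S+\sigma I$, it yields $\theta\in[\lambda_{\max}(S),\lambda_{\max}(S)+1]$.

On $[0,a]$, the function $e^{-x}$ is approximated uniformly within $\epsilon$ by an explicit polynomial of degree $O(\sqrt{\max\{a,\log(1/\epsilon)\}\log(1/\epsilon)})$ [SV14, Thm. 4.1]. Apply it to $(\theta I-S)/2$ with $a=2\sigma$ and $\epsilon=\eta/(4\s\sqrt n)$. Since $\|e^{(S-\theta I)/2}\|_2\ge e^{-1/2}$, the normalized result is within $\eta$ of $\rho(S)^{1/2}$. ∎

**Theorem 2.** *In the setting of Theorem 1, let $\varepsilon=\kappa_j/k$, and suppose that $\|\nabla f(X)\|_\infty\le C\|X\|_1$ on $\mathcal H$ for a known $C$. With probability at least $0.9$, the algorithm returns a matrix of rank at most $k$ and error $O(\varepsilon)$. In expectation it uses*
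$$\tilde O\big(k\sqrt{1+C/\varepsilon}\big)$$
*products of a vector with a linear combination of gradients.*

*Suppose further that the gradients share a pattern of $\nu\ge n$ nonzero entries, and that each takes time $T_{GD}$ to compute at a factored matrix of rank $\tilde O(k)$. Then the expected number of arithmetic operations is*
$$\tilde O\big(kT_{GD}+k\nu\sqrt{1+C/\varepsilon}+nk^2\big).$$
*Here $\tilde O$ hides powers of $\log n$ and $\log(2+C/\varepsilon)$.*

*Proof.* An output of Diff has trace norm at most $2+4\sum_i3^i\chi_i$, a computable bound with mean $O(J)$. So each $u_t$ has a computable trace-norm bound with mean $O(J^2)$. The same holds for $q_t$ and $x_t$, which are fixed convex combinations of $e_1e_1^\top$ and such matrices.

In the $i$-th call to Block, every argument of Root is a combination of gradients of $\varphi_i$. Its coefficients are deterministic and have absolute sum at most $2/\mu_0$. As $\gamma_i\ge1/M$, it has a computable bound $\sigma$ with
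$$\mathbb E\sigma\lesssim1+\gamma_iCJ^2/\mu_0=\tilde O(1+C/\varepsilon).$$
The number of products in a call to Diff is independent of the bounds for its two arguments. Lemma 6 and Jensen's inequality now give the number of multiplications.

There are $\tilde O(k)$ calls to Root, and we choose $\delta$ so that all succeed with probability $0.95$. In the analysis, replace any failed call by an exact one. The proof of Theorem 1 applies to this modified run, and Markov's inequality gives error $O(\varepsilon)$ with probability $0.95$.

Forming the matrices $S$ costs $\tilde O(k\nu)$. The orthogonalizations, the bookkeeping of factors and Round cost $\tilde O(nk^2)$. ∎

## 4 Unitarily invariant norms

For a unitarily invariant norm $\|\cdot\|$, let $\omega_j$ be the norm of an orthogonal projection of rank $j$, and put $s_k=\min_{j\le k}\omega_j^2/j$. We say that $f$ is $\beta$-smooth in this norm if it is $N$-smooth for $N=\sqrt\beta\,\|\cdot\|$.

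**Theorem 3.** *If $f$ is $\beta$-smooth in a unitarily invariant norm, Algorithm 1 with the best $j$ has expected error $O(\beta s_k/k)$. For $n=2k$ there is such an $f$ for which every $X\in\mathcal P$ of rank at most $k$ has error at least*
$$\frac{\beta s_k}{4k(2+\ln k)}.$$
*For the Schatten $p$-norm with $2\le p\le\infty$, the upper bound is $O(\beta k^{-2+2/p})$, and the lower bound improves to $\beta k^{-2+2/p}/8$.*

*Proof.* In Definition 1 we have $\|\mathrm{sym}(U\Gamma V^\top)\|\le\omega_r\|\Gamma\|_\infty$, and $\mathbb E\|\Gamma\|_\infty^2\lesssim r$ by Fact 1(b). So $L_j\lesssim\beta\omega_j^2$, and Theorem 1 gives the upper bound. For the Schatten norm, $\omega_j=j^{1/p}$ and we take $j=k$.

For the lower bounds let $f(X)=-\frac a2\|X\|_2^2$, whose maximum is $-a/(4k)$. A matrix in $\mathcal P$ of rank at most $k$ has $\|X\|_2^2\ge1/k$, and hence error at least $a/(4k)$.

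The $i$-th singular value of any $\Delta$ satisfies
$$\sigma_i^2\le\frac{\|\Delta\|^2}{\omega_i^2}\le\frac{\|\Delta\|^2}{s_k\min\{i,k\}}.$$
Summing over $i\le2k$ shows that $f$ is $\beta$-smooth for $a=\beta s_k/(2+\ln k)$. For the Schatten norm, Hölder's inequality allows $a=\beta(2k)^{-1+2/p}$. ∎

## 5 Matrix regression at rate $1/k^2$

Consider minimizing
$$\ell(W)=\frac1m\sum_{i=1}^m\ell_i(Wa_i)\qquad\text{subject to }\|W\|_1\le R,$$
where each $\ell_i$ is convex with a $1$-Lipschitz gradient in the Euclidean norm. Multi-task least squares and multiclass logistic regression have this form. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma=\frac1m\sum_ia_ia_i^\top$. The Frank–Wolfe guarantee for this problem is $O(R^2\lambda_1/k)$. Theorem 1 replaces $\lambda_1$ by the average of the $k$ largest eigenvalues.

**Corollary 1.** *With $\tilde O(k)$ gradients and exponential-vector products, one can find a feasible $W$ of rank at most $k$ with expected error*
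$$O\Big(\frac{R^2(\lambda_1+\dots+\lambda_k)}{k^2}\Big).$$
*If every $a_i$ has length at most one, this is $O(R^2/k^2)$.*

*Proof.* As in [JS10], put $f(X)=-\ell(2RX_{12})$, where $X_{12}$ is the off-diagonal block of $X$. The map $X\mapsto2RX_{12}$ takes $\mathcal P$ onto the feasible set without increasing rank.

Pad $\Sigma$ with zeros so that it occupies the second diagonal block. Then $f$ is $N$-smooth for $N(\Delta)=2R\|\Delta\Sigma^{1/2}\|_2$. For $U,V,\Gamma$ as in Definition 1,
$$\mathbb E\|U\Gamma V^\top\Sigma^{1/2}\|_2^2=\|U\|_2^2\,\|V^\top\Sigma^{1/2}\|_2^2\le r(\lambda_1+\dots+\lambda_r),$$
and the same bound holds with $U$ and $V$ exchanged. So $L_k\le4R^2(\lambda_1+\dots+\lambda_k)$. Apply Theorem 1 with $j=k$. If every $a_i$ has length at most one, then $\mathrm{Tr}\,\Sigma\le1$. ∎

This rate is optimal. Take $m=2k$, $a_i=e_i$, and let $\ell_i$ be half the squared distance to $Re_i/m$. The minimum is zero, while every $W$ of rank at most $k$ has $\ell(W)\ge R^2/(16k^2)$.

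Theorem 1 also covers the tomography objective $f(X)=-\sum_{i=1}^m(E_i\bullet X-b_i)^2$ of [Haz08], where $\|E_i\|_\infty\le1$. Here $N(\Delta)^2=2\sum_i(E_i\bullet\Delta)^2$, and $\mathbb E(E_i\bullet U\Gamma V^\top)^2=\|U^\top E_iV\|_2^2\le r$. Hence $L_k\le2m$, and the bound $O(m/k)$ at rank $k$ becomes $O(m/k^2)$.
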